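\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\allowdisplaybreaks

\title{The Memory Cost of Online Quantile Regression \\ for Sparse Additive Models}
\author{Claude}
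\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how accurately a sparse additive quantile function can be learned from a stream with limited memory. Suppose that $K$ of $p$ covariates are active, that their components have smoothness $s>1/2$, and that an algorithm with $B$ bits of memory makes $P$ passes over $n$ observations. Up to logarithmic factors, the minimax squared error is
\[
\min\Big\{1,\ K\Big[n^{-\frac{2s}{2s+1}}+\Big(\frac KB\Big)^{2s}+\Big(\frac{p}{nPB}\Big)^{\frac{2s}{2s+1}}\Big]\Big\}.
\]
Thus a one-pass estimator needs about $p+Kn^{1/(2s+1)}$ bits to attain the offline rate, and this many suffice. Functional gradient descent stores $pn^{1/(2s+1)}$ coefficients. The upper bound follows from an oracle inequality for a screened gradient method, which selects its basis functions from the stream, uses neither $K$ nor $s$, and takes $O(B)$ operations per observation. The lower bound holds for all algorithms, already with uniform covariates and Gaussian noise.
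\end{abstract}

\section{Introduction}
Stochastic gradient methods can estimate a smooth regression function at the minimax rate while discarding each observation after use \citep{zhang2022sieve,chen2024}. For heteroscedastic or heavy-tailed responses, a natural target is the conditional quantile \citep{koenker1978}
\[
q_\tau(\x)=\inf\{v:F_{Y|\X=\x}(v)\ge\tau\},\qquad (\X,Y)\in[0,1]^p\times\R .
\]
\citet{zhan2026} proposed projected functional gradient descent (P-FGD) for additive $q_\tau$ and obtained the rate $n^{-2s/(2s+1)}$ for fixed $p$. P-FGD keeps no data, but it keeps about $n^{1/(2s+1)}$ coefficients for every covariate. That paper also suggests updating randomly chosen coordinates, and it closes by asking how basis functions should be selected from a stream.

These questions matter most when $p$ is large and only $K$ covariates are active. With the whole sample in memory, sparse additive mean regression has the rate $K\{n^{-2s/(2s+1)}+n^{-1}\ln(p/K)\}$ \citep{raskutti2012}; see \citet{lv2018} for quantile regression and \citet{yuan2016} for approximate sparsity. The fitted function is then small. A streaming algorithm, however, must find the useful basis functions before it can store them. We study the following question:
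\begin{center}
\textbf{what accuracy is possible with $B$ bits, and how much does revisiting the data help?}
\end{center}

Two lines of work give partial answers. For univariate regression, \citet{zhang2022sieve} and \citet{quan2024} show that memory of order $n^{1/(2s+1)}$ is necessary and nearly sufficient. This is the cost of describing the answer. For sparse linear regression, \citet{steinhardt2015} show that the sample size must grow in proportion to $p/B$, and give a sketching algorithm for uncorrelated covariates. Related bounds for parametric detection problems appear in \citet{shamir2014}, \citet{braverman2016} and \citet{garg2026}. To our knowledge, the trade-off for sparse additive models has not been determined.

The difficulty is that an active component may be spread over $J$ coefficients in an unknown direction. An algorithm must detect it without keeping $J$ numbers for each covariate. A lower bound must charge for the unknown covariate and the unknown direction together, although one observation has only $p$ independent coordinates for the $pJ$ candidate coefficients.

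\subsection{Contributions}
\begin{itemize}
\item \textbf{An Adaptive Algorithm:} Screened functional gradient descent (S-FGD) inspects randomly chosen gradient coordinates over several time scales. It competes with every choice of truncation levels that fits in memory, at an effective sample size of about $n\min(1,PB/p)$ (Theorems \ref{thm:one} and \ref{thm:multi}).
\item \textbf{A Lower Bound for All Algorithms:} Learning a weak component of norm $\eps$ at resolution $J$ requires $nPB\gtrsim pJ/\eps^2$ (Theorem \ref{thm:lower}). The proof uses a data processing inequality for mini-batches of about $J$ observations.
\item \textbf{The Minimax Rate:} The bounds agree up to logarithms for all $n,p,K,B,P$ (Theorem \ref{thm:rate}). In particular, about $p/P+Kn^{1/(2s+1)}$ bits are necessary and sufficient to come within a constant factor of the offline risk (Corollary \ref{cor:memory}).
\end{itemize}

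\section{Preliminaries and Assumptions}
\subsection{Function Spaces}
Let $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$ for $j\ge1$. An additive function has the form
\[
f(\x)=\alpha+\sum_{k=1}^pf_k(x^{(k)}),\qquad f_k=\sum_{j\ge1}\theta_{kj}\psi_j,\qquad\sum_{k,j}|\theta_{kj}|<\infty .
\]
Its coefficient vector is $\theta(f)=(\theta_0,(\theta_{kj}))$, where $\theta_0=\E f(\X)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L_r}$ for Lebesgue norms, $\|f\|_X^2=\E f(\X)^2$, and $\|f_k\|_s^2=\sum_jj^{2s}\theta_{kj}^2$.

Fix $R\ge1$. Throughout, $q_\tau$ is additive and $\theta^*=\theta(q_\tau)$ belongs to
\[
\cC=\Big\{\theta:\ \|\theta\|\le R,\ \ \sum_j|\theta_{kj}|\le R\text{ for every }k\Big\}.
\]
For $s>1/2$ and $Q>0$, the sparse Sobolev class $\cW_K(s,Q)$ consists of those $\theta\in\cC$ with at most $K$ nonzero components, each satisfying $\|f_k\|_s\le Q$. By the Cauchy--Schwarz inequality, the Sobolev bound implies the $\ell_1$ bound when $R$ is large enough.

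\subsection{Assumptions}
The observations are $n\ge3$ independent copies of $(\X,Y)$. The constants below do not depend on $p$.

\begin{assumption}\label{ass:X}
Each covariate has a density bounded by $C_2$. For every additive $v$ with $\int v=0$,
\[
C_1\|v\|_{L_2}^2\le\operatorname{Var}v(\X)\le C_2\|v\|_{L_2}^2,\qquad \E\{v(\X)-\E v(\X)\}^4\le C_2\|v\|_{L_4}^4 .
\]
\end{assumption}

\begin{assumption}\label{ass:Y}
The conditional density exists, and $c_1\le p_{Y|\X}(y|\x)\le c_2$ whenever $|y-q_\tau(\x)|\le1$.
\end{assumption}

Assumption \ref{ass:X} holds if the joint density of $\X$ is bounded above and below, as in \citet{zhan2026} and \citet{chen2024}. It also holds if $\X$ consists of any number of independent groups, each with such a density. Assumption \ref{ass:Y} is local and requires no moments of $Y$.

We take $0<C_1\le1\le C_2$, so that
\begin{equation}\label{eq:equiv}
C_1\|\theta(f)\|^2\le\|f\|_X^2\le C_2\|\theta(f)\|^2
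\end{equation}
for additive $f$. We also take $c_2\ge1$ and $c_1>0$ small enough that the assumptions include the model
\begin{equation}\label{eq:gauss}
\X\sim\mathrm{Unif}[0,1]^p,\qquad Y=q_\tau(\X)+\xi-z_\tau .
\end{equation}
Here $\xi$ is an independent standard normal variable and $z_\tau$ is its $\tau$-quantile.

A \emph{$(B,P)$-algorithm} reads the sample in order at most $P$ times and keeps a state in $\{0,1\}^B$ between observations. The new state may be any measurable function of the old state, the current observation, the step number and fresh randomness. The estimate is a function of the final state. Our lower bounds remain valid if a random string is available free of charge throughout.

Put $\ell=\lceil\ln(pn)\rceil$. The letters $c,C$ denote positive constants that depend only on $\tau$, $R$ and the constants in the assumptions, and on $s,Q$ in statements about Sobolev classes.

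\section{Online quantile regression via screened gradient descent}
\subsection{Online Learning}
For a current estimate $f$, let $S_f=\tau-\I(Y\le f(\X))$. With a constant step size $\gamma\in(0,1)$, the population descent step $g(f)$ for the pinball loss has coordinates
\[
g_0(f)=\gamma\E S_f,\qquad g_{kj}(f)=\gamma\operatorname{Cov}\big(S_f,\psi_j(X^{(k)})\big).
\]
We read observations in disjoint pairs. Let $S_f'$ be the score of the first member, which takes one bit to remember, and let $(\X,S_f)$ refer to the second. Then
\begin{equation}\label{eq:summand}
\gamma S_f\quad\text{and}\quad\gamma(S_f-S_f')\psi_j(X^{(k)})
\end{equation}
are unbiased for $g_0(f)$ and $g_{kj}(f)$, and are bounded by $\sqrt2$. Their averages are denoted by $\widehat g$. Whenever we average over observations, each summand is first rounded to the nearest multiple of $1/n$.

\paragraph{Blocks and rounds.}
For each covariate, group the frequencies into the blocks
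\[
\{j:(2^r-1)\ell<j\le(2^{r+1}-1)\ell\},\qquad r=0,\dots,\lceil\log_2n\rceil .
\]
Let $d_b$ be the size of block $b$. Coordinate $0$ forms its own block, with weight $d_0=\ell$.

Take $\gamma$ and $\omega\in(0,1)$ from Lemma \ref{lem:contract}, and put $\bar\omega=(1+\omega)/2$. Round $t$ uses
\[
\lambda_t=R^2\bar\omega^{2t},\qquad h_b=\sqrt{\lambda_td_b}.
\]
A mini-batch in this round has $N_t$ pairs, where $N_t$ is the smallest power of two that is at least $A_1(\lambda_t^{-1}+\ell\lambda_t^{-1/2})$. Here and below, $A_1$ and $A_2$ are large constants.

\paragraph{The screening statistic.}
We need to decide whether $\|g_b\|$ exceeds the order of $h_b$ without storing $d_b$ numbers. If the energy is spread out, it suffices to watch a few coordinates for a long time. If it is concentrated, we must watch many coordinates, but each only briefly. We therefore use all dyadic time scales at once, following the level-set and precision sampling ideas of \citet{indyk2005} and \citet{andoni2011}.

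Write $N_t=2^I$ and $w=\lceil A_2\ell^2\rceil$, and define
\[
\chi_0(y)=\min(y,2\ell),\qquad\chi_i(y)=2^i\ell\,\I(y>2^i\ell)\quad(1\le i\le I).
\]
For each level $i=0,\dots,I$, cut the mini-batch into $2^i$ equal consecutive slots. At the start of each slot, draw $w$ coordinates independently and uniformly from $b$. For each drawn coordinate $j$, compute the average $\widehat g_j$ over that slot. Set
\begin{equation}\label{eq:T}
T_b=\sum_{i=0}^I\frac1{2^iw}\sum_{\text{slots of level }i}\ \sum_{\text{draws }j}\chi_i\big(\widehat g_j^{\,2}/\lambda_t\big).
\end{equation}
Only $w(I+1)=O(\ell^3)$ coordinates of the block are watched at any moment.

Algorithm \ref{alg} screens $m=\lfloor cB/\ell^5\rfloor$ covariates at a time and stores at most $D_*=\lfloor cB/\ell\rfloor$ coefficients. Put $G=\lceil p/m\rceil$. The update combines block thresholding \citep{cai1999}, a decreasing threshold \citep{xiao2013}, and the $\ell_1$ projection of P-FGD, applied to each component separately.

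\begin{algorithm}[ht]
\caption{Screened Functional Gradient Descent (S-FGD)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\widehat\theta_0=0$ and $\widehat q_0=0$. All scores in round $t$ are computed at $\widehat q_{t-1}$.
\FOR{$t=1,2,\dots$, as long as $2(G+2)N_t$ observations remain}
\STATE Let $\cA_t$ contain block $0$ and the nonzero blocks of $\widehat\theta_{t-1}$.
\STATE \textbf{Screening Step:} Split the covariates into groups of at most $m$. For each group, read a new mini-batch, compute $T_b$ for all its blocks, and add those with $T_b\ge1$ to $\cA_t$. If $\sum_{b\in\cA_t}d_b$ would exceed $D_*$, stop and return $\widehat q_{t-1}$.
\STATE \textbf{Gradient Step:} On a new mini-batch, compute $\widehat g_b$ for $b\in\cA_t$ and put
\[
z_b=\widehat\theta_{t-1,b}+\widehat g_b,\qquad\widetilde\theta_b=(1-h_b/\|z_b\|)_+\,z_b .
\]
Set all other coordinates of $\widetilde\theta$ to zero.
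\STATE \textbf{Projection Step:} Project each component of $\widetilde\theta$ onto the $\ell_1$ ball of radius $R$. Project the whole vector onto the Euclidean ball of radius $R$. Round toward zero to multiples of $1/(pn^2)$. Call the result $\widehat\theta_t$.
\STATE \textbf{Centering Step:} Let $v_t(\x)=\sum_{k,j}\widehat\theta_{t,kj}\psi_j(x^{(k)})$. Split a new mini-batch into $\lceil A_2\ell\rceil$ equal groups, discarding any remainder. Let $\widehat c_t$ be the median of the group means of $v_t(\X)$. Put $\widehat q_t=\widehat\theta_{t,0}+v_t-\widehat c_t$.
\ENDFOR
\RETURN the last estimate computed.
\end{algorithmic}
\end{algorithm}

For truncation levels $\bJ=(J_1,\dots,J_p)\in\{0,\dots,n\}^p$, define the approximation error and the model size by
\[
\mathcal E(\bJ)=\sum_{k=1}^p\sum_{j>J_k}(\theta^*_{kj})^2,\qquad D(\bJ)=\ell+\sum_{k:J_k>0}(J_k+\ell).
\]

\begin{theorem}\label{thm:one}
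Let Assumptions \ref{ass:X} and \ref{ass:Y} hold, let $\theta^*\in\cC$, and put $n_e=n/(1+p\ell^5/B)$. If $B\ge C\ell^5$ and $n_e\ge\ell^2$, then S-FGD is a $(B,1)$-algorithm and
\begin{equation}\label{eq:oracle}
\E\|\widehat q-q_\tau\|_X^2\le C\min_{\bJ:\,D(\bJ)\le cB/\ell}\Big\{\mathcal E(\bJ)+\frac{D(\bJ)}{n_e}\Big\}.
\end{equation}
It uses $O(B)$ arithmetic operations and basis evaluations per observation.
\end{theorem}

\subsection{Multi-Pass Extension}
Let $T_0=\max(1,\#\{t\ge1:N_t\le n\})$. This bounds the number of rounds, and $T_0\le C\ell$. If $P$ passes are allowed, put $P'=\lceil P/T_0\rceil$ and redefine $G=\lceil p/(mP')\rceil$. In each round, read the segment containing the $G$ screening mini-batches $P'$ times, screening different groups of covariates each time. The total number of passes is at most $1+T_0(P'-1)\le P$.

\begin{theorem}\label{thm:multi}
Theorem \ref{thm:one} holds for this $(B,P)$-algorithm with $n_e=n/\{1+p\ell^6/(PB)\}$. In either theorem, if also $\theta^*\in\cW_K(s,Q)$ and $B\ge CK\ell^2$, then
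\begin{equation}\label{eq:sobolev}
\E\|\widehat q-q_\tau\|_X^2\le CK\Big\{n_e^{-\frac{2s}{2s+1}}+\frac\ell{n_e}+\Big(\frac{K\ell}B\Big)^{2s}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
The tuning constants depend on $R$ and on the constants in the assumptions, but not on $K$, $s$ or $Q$. Since the $J_k$ in \eqref{eq:oracle} may differ, the estimator also adapts to a different smoothness for each component.
\end{remark}

\section{Lower bounds and the minimax rate}
Fix a nonzero infinitely differentiable function $\beta$ with compact support in $(0,1)$, such that $\beta(1-u)=-\beta(u)$ and $|\beta|,|\beta'|\le1$. For $\sigma\in\{-1,1\}^J$, let
\[
f_\sigma(x)=\eps\sum_{j=1}^J\sigma_j\beta(Jx-j+1).
\]
Choose distinct indices $k_1,\dots,k_K$ uniformly at random, and independent uniform sign vectors $\sigma^1,\dots,\sigma^K$. Consider model \eqref{eq:gauss} with
\begin{equation}\label{eq:prior}
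q_\tau(\x)=\sum_{a=1}^Kf_{\sigma^a}(x^{(k_a)}).
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $1\le K\le(p+1)/2$, $J\ge1$ and $0<\eps\le1$. Suppose that at least one of these conditions holds:
\begin{enumerate}
\item[(i)] $n\eps^2\le c_0J$;
\item[(ii)] $B\le c_0KJ$;
\item[(iii)] $nPB\eps^2\le c_0pJ$ and $J\eps^2\ell^2\le c_0$.
\end{enumerate}
Then every $(B,P)$-algorithm has average risk $\E\|\widehat q-q_\tau\|_{L_2}^2\ge\frac14\|\beta\|_{L_2}^2K\eps^2$ under \eqref{eq:prior}.
\end{theorem}

The three conditions describe too few observations, too little memory to store the answer, and too little memory to find it. Each gives one term of the minimax rate.

\begin{theorem}\label{thm:rate}
Let $s>1/2$. For all integers $n\ge3$, $1\le K\le p$ and $B,P\ge1$, put
\[
\mathcal R=\min\Big\{1,\ K\Big[n^{-\frac{2s}{2s+1}}+\Big(\frac KB\Big)^{2s}+\Big(\frac p{nPB}\Big)^{\frac{2s}{2s+1}}\Big]\Big\}.
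\]
Then
\[
c\,\ell^{-2}\,\mathcal R\ \le\ \inf_{\widehat q}\,\sup\,\E\|\widehat q-q_\tau\|_X^2\ \le\ C\,\ell^{\max(8,10s)}\,\mathcal R .
\]
The infimum is over $(B,P)$-algorithms. The supremum is over all distributions that satisfy Assumptions \ref{ass:X} and \ref{ass:Y} with $\theta^*\in\cW_K(s,Q)$.
\end{theorem}

The lower bound uses only \eqref{eq:gauss}. Taking $\tau=1/2$ therefore also gives the rate for sparse additive mean regression with Gaussian noise. At the offline rate, no logarithm is lost in the risk or in the lower bound on memory.

\begin{corollary}\label{cor:memory}
Let $n\to\infty$ with $p\le n^{O(1)}$ and $K=o(n^{2s/(2s+1)})$. Any $(B,P)$-algorithm whose maximal risk in Theorem \ref{thm:rate} is $O(Kn^{-2s/(2s+1)})$ must have
\[
B=\Omega\big(p/P+Kn^{\frac1{2s+1}}\big).
\]
S-FGD attains this risk with $B=O\big((p/P)\ln^6n+Kn^{\frac1{2s+1}}\ln n\big)$.
\end{corollary}

For example, let $s=1$, $p=n$, $P=1$ and $K=O(1)$. Describing the answer takes about $n^{1/3}$ bits, P-FGD stores $n^{4/3}$ coefficients, and the memory actually required is about $n$.

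The same estimator is nearly optimal without exact sparsity. In the next class, the full coefficient vector lies in an $\ell_1$ ball whose radius does not depend on $p$.

\begin{corollary}\label{cor:weak}
Let $s>1/2$ and $p\ge\sqrt n$. Replace $\cW_K(s,Q)$ in Theorem \ref{thm:rate} by $\{\theta\in\cC:\sum_k\|f_k\|_s\le Q\}$. Up to constants and powers of $\ell$, the minimax risk is
\[
\min\big\{1,\ n^{-1/2}+B^{-1}+(p/(nPB))^{1/2}\big\}.
\]
\end{corollary}

\section{Conclusion}
We have found the trade-off between accuracy, memory and passes for sparse additive quantile regression. The memory needed for the offline rate is the sum of a search cost $p/P$ and a storage cost $Kn^{1/(2s+1)}$, so revisiting the data reduces only the search cost. We have not determined the exact logarithmic factors. Such factors can be unavoidable even in streaming mean estimation \citep{wu2026}. The case $s\le1/2$ and models with interactions are not covered by our arguments.

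\section{Proofs}
Besides elementary inequalities, we use two standard results from \citet{boucheron2013}.
\begin{enumerate}
\item[(F1)] Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ centered random vectors with $\|\zeta_1\|\le H$ and $\E\langle z,\zeta_1\rangle^2\le V$ for all unit $z$. With probability at least $1-e^{-x}$, their average has norm at most $C(H/\sqrt N+\sqrt{Vx/N}+Hx/N)$. This follows from Bousquet's inequality (their Chapter 12).
\item[(F2)] Let $F$ be $\sqrt\kappa$-Lipschitz on $[0,1]^N$ in the Euclidean norm. Every probability measure $\nu$ on the cube satisfies $(\int F\,d\nu-\int F\,du)^2\le2\kappa\,\KL(\nu\|\mathrm{Unif})$. This follows from Gaussian concentration and the transportation lemma (their Chapters 4 and 5), since the uniform law is a $1$-Lipschitz image of the standard Gaussian law.
\end{enumerate}

\subsection{Proof of Theorems \ref{thm:one} and \ref{thm:multi}}
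We first show that the population step is a contraction.

\begin{lemma}\label{lem:contract}
There are constants $\gamma,\omega\in(0,1)$ such that, whenever $\theta(f)\in2\cC$,
\[
\|\theta(f)+g(f)-\theta^*\|\le\omega\|\theta(f)-\theta^*\| .
\]
\end{lemma}

\begin{proof}
Put $\Delta=q_\tau-f$, $\delta=\|\theta(\Delta)\|\le3R$ and $\eta(\X)=\E(S_f\mid\X)$. Assumption \ref{ass:Y}, monotonicity of the conditional distribution function, and $|\eta|\le1\le c_2$ give
\[
|\eta|\le c_2|\Delta|,\qquad\eta\Delta\ge c_1\min(|\Delta|,\Delta^2).
\]
For every additive $v$ we have $\langle g(f),\theta(v)\rangle=\gamma\E[\eta(\X)v(\X)]$. Every finitely supported vector is of the form $\theta(v)$, so \eqref{eq:equiv} yields $\|g(f)\|\le\gamma c_2C_2\delta$.

Under Lebesgue measure, the components $\Delta_k$ are independent, centered and bounded by $3\sqrt2R$. Hence $\|\sum_k\Delta_k\|_{L_4}^4\le3\delta^4+18R^2\delta^2$. Since $|\E\Delta|\le\delta\le3R$, Assumption \ref{ass:X} gives $\E\Delta^4\le C\delta^2$. For a large constant $H\ge1$,
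\[
\E[\Delta^2\I(|\Delta|\le H)]\ge C_1\delta^2-C\delta^2/H^2\ge C_1\delta^2/2 .
\]
Therefore $\langle g(f),\theta(\Delta)\rangle\ge\gamma\mu\delta^2$ with $\mu=c_1C_1/(2H)<1$. Taking $\gamma=\mu/(c_2C_2)^2$ gives $\|\theta(\Delta)-g(f)\|^2\le(1-\gamma\mu)\delta^2$.
\end{proof}

Projection onto an $\ell_1$ ball is coordinatewise soft thresholding, and projection onto a Euclidean ball is a rescaling. So $\widehat\theta_t\in\cC$ always holds, and the projection step creates no new nonzero coordinate.

\begin{lemma}\label{lem:good}
Choose $A_2$, and then $A_1$, large enough. With probability at least $1-(pn)^{-2}$, the following hold in every round $t$, where $g=g(\widehat q_{t-1})$.
\begin{enumerate}
\item[(a)] In the gradient step, $\|\widehat g_b-g_b\|\le h_b/4$ for all $b\in\cA_t$.
\item[(b)] If $T_b\ge1$, then $\|g_b\|\ge h_b/7$. If $T_b<1$, then $\|g_b\|\le5h_b$.
\item[(c)] $\|\theta(\widehat q_t)-\widehat\theta_t\|\le\min(1,\sqrt{\lambda_t\ell})$.
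\end{enumerate}
\end{lemma}

\begin{proof}
Each mini-batch is independent of the function evaluated on it, also in the multi-pass version. We condition on that function. We exclude at most $(pn)^C$ events, each of probability at most $2e^{-x}$, where $x$ is a large constant multiple of $\ell$.

On a block, the vector of summands \eqref{eq:summand} has norm at most $\sqrt{2d_b}$. Its second moment in any unit direction is at most $C_2$, by the bound on the marginal densities. Rounding changes its average by at most $\sqrt{d_b}/n$. Since $d_b\ge\ell$, (F1) gives
\begin{equation}\label{eq:noise}
\|\widehat g_b-g_b\|\le C\sqrt{d_b}\,(N_t^{-1/2}+\ell/N_t)\le h_b/4 .
\end{equation}
This proves (a).

For (b), consider the slot averages of all coordinates $j\in b$, including those that are not drawn. Put $y_j=g_j^2/\lambda_t$ and $\widehat y_j=\widehat g_j^{\,2}/\lambda_t$. The mean of $y_j$ over the block is $\bar y=\|g_b\|^2/h_b^2$. The function $\chi=\sum_{i=0}^I\chi_i$ equals $y$ on $[0,2\ell]$ and equals $2^{i+1}\ell$ on $(2^i\ell,2^{i+1}\ell]$ for $1\le i\le I$. Hence
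\begin{equation}\label{eq:chi}
\chi(y)\le2y\quad(y\ge0),\qquad\chi(y)\ge y\quad(0\le y\le2N_t\ell).
\end{equation}
Note that $y_j\le2/\lambda_t\le2N_t$.

In a slot of level $i\ge1$, Hoeffding's inequality gives $|\widehat g_j-g_j|\le C\sqrt{2^i\ell/N_t}\le\frac12\sqrt{2^i\ell\lambda_t}$ for every $j$. Therefore
\[
\chi_i(y_j/4)\le\chi_i(\widehat y_j)\le\chi_i(4y_j).
\]
At level $0$, put $\eta_j=(\widehat g_j-g_j)/\sqrt{\lambda_t}$. Since $\sqrt{\chi_0(y)}$ is $1$-Lipschitz in $\sqrt y$,
\[
\tfrac12\chi_0(y_j)-\eta_j^2\le\chi_0(\widehat y_j)\le2\chi_0(y_j)+2\eta_j^2 .
\]
Applying \eqref{eq:noise} to the screening mini-batch shows that the mean of $\eta_j^2$ is at most $1/16$.

Let $\bar T$ be the expectation of $T_b$ over the draws, given the data. Each $\chi_i$ is nondecreasing, so the last two displays and \eqref{eq:chi} give
\[
\bar y/8-1/16\le\bar T\le16\bar y+1/8 .
\]
Given the data, \eqref{eq:T} is a sum of independent terms in $[0,2\ell/w]$. Bernstein's inequality yields $|T_b-\bar T|\le\bar T/2+4\ell x/w\le\bar T/2+1/8$. Thus $\bar y/16-1/4\le T_b\le24\bar y+1/2$, which implies (b).

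The two vectors in (c) differ only in coordinate $0$, by $\E v_t(\X)-\widehat c_t$. We have $\operatorname{Var}v_t(\X)\le C_2R^2$. By Chebyshev's inequality, each group mean is within $C\sqrt{A_2\ell/N_t}$ of $\E v_t(\X)$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-A_2\ell/8}$. Now use $N_t\ge A_1\max(1/\lambda_t,\ell/R)$.
\end{proof}

{\sc The error recursion.} We work on the event of Lemma \ref{lem:good}. Let $\theta^*_\infty$ collect the coefficients that lie in no block; their frequencies exceed $n$. Define
\[
\Phi(\lambda)=\lambda\ell+\sum_{b\ne0}\min(\|\theta_b^*\|^2,\lambda d_b)+\|\theta^*_\infty\|^2,\qquad\Phi_t=\Phi(\lambda_t).
\]
The ratio $\Phi(\lambda)/\lambda$ is nonincreasing, so $\Phi_{t-1}\le\Phi_t/\bar\omega^2$. If $J_k>0$, the blocks of covariate $k$ that meet $\{1,\dots,J_k\}$ have total size at most $2J_k+\ell$. Consequently, for all $\bJ$,
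\begin{equation}\label{eq:Phi}
\Phi(\lambda)\le\mathcal E(\bJ)+2\lambda D(\bJ).
\end{equation}

Since $\omega<\bar\omega$, we can fix $A\ge1$ with $(\omega A+2)/\bar\omega+6\le A$. We claim that, for $t=0$ and every completed round,
\begin{equation}\label{eq:induct}
\|\widehat\theta_t-\theta^*\|\le A\sqrt{\Phi_t}.
\end{equation}
For $t=0$ this follows from $\|\theta^*\|^2\le R^2=\lambda_0$. Suppose that it holds for $t-1$, and put $u=\widehat\theta_{t-1}+g(\widehat q_{t-1})$. By (c), $\theta(\widehat q_{t-1})\in2\cC$. Lemma \ref{lem:contract} and (c) then give
\begin{equation}\label{eq:u}
\|u-\theta^*\|\le\omega\|\widehat\theta_{t-1}-\theta^*\|+2\sqrt{\lambda_{t-1}\ell}\le(A-6)\sqrt{\Phi_t}.
\end{equation}

We now use the shrinkage argument of \citet{donoho1995}. For $b\in\cA_t$, (a) implies
\begin{equation}\label{eq:shrink}
\|\widetilde\theta_b\|\le(\|u_b\|-3h_b/4)_+,\qquad\|\widetilde\theta_b-u_b\|\le5h_b/4 .
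\end{equation}
For $b\notin\cA_t$, we have $\widetilde\theta_b=0$ and $u_b=g_b$, and (b) gives $\|u_b\|\le5h_b$. In both cases $\|\widetilde\theta_b\|\le\|u_b\|$ and $\|\widetilde\theta_b-u_b\|\le5h_b$. Hence
\[
\|\widetilde\theta_b-\theta_b^*\|\le\|u_b-\theta_b^*\|+\min(2\|\theta_b^*\|,5h_b).
\]
Outside the blocks, the error is $\|\theta^*_\infty\|$. Minkowski's inequality gives $\|\widetilde\theta-\theta^*\|\le\|u-\theta^*\|+5\sqrt{\Phi_t}$.

The projections do not increase the distance to $\theta^*\in\cC$. The blocks contain at most $5pn\ell$ coordinates, so the squared rounding error is at most $5\ell/n^3\le\lambda_t\ell\le\Phi_t$. Here we used $\lambda_t\ge1/N_t\ge1/n$. Together with \eqref{eq:u}, this proves \eqref{eq:induct}. By (c) and \eqref{eq:equiv},
\begin{equation}\label{eq:risk}
\|\widehat q_t-q_\tau\|_X^2\le C\Phi_t .
\end{equation}

{\sc The number of stored coefficients.} In round $t$, let $\cH_t=\{b\ne0:\|u_b\|\ge h_b/7\}$, and put $\cH_0=\emptyset$. For $b\in\cH_t$, at least one of $\|\theta_b^*\|$ and $\|u_b-\theta_b^*\|$ is at least $h_b/14$. So \eqref{eq:u} gives
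\[
\lambda_t\sum_{b\in\cH_t}d_b\le196\big(\Phi_t+\|u-\theta^*\|^2\big)\le C\Phi_t .
\]
A newly selected block lies in $\cH_t$ by (b). A nonzero block of $\widehat\theta_{t-1}$ lies in $\{0\}\cup\cH_{t-1}$ by \eqref{eq:shrink}. Since $\Phi_t/\lambda_t$ is nondecreasing in $t$, there is a constant $A'$ with
\begin{equation}\label{eq:size}
\sum_{b\in\cA_t}d_b\le A'\Phi_t/\lambda_t .
\end{equation}
This uses \eqref{eq:induct} only for earlier rounds. It therefore also applies to a set $\cA_t$ that makes the algorithm stop.

{\sc The two ways of stopping.} Fix $\bJ$ with $D(\bJ)\le D_*/(4A')$.

Suppose first that memory runs out in round $t$. Then \eqref{eq:size} gives $\lambda_tD_*\le A'\Phi_t$, so $2\lambda_tD(\bJ)\le\Phi_t/2$. By \eqref{eq:Phi}, $\Phi_t\le2\mathcal E(\bJ)$. By \eqref{eq:risk}, the returned estimate $\widehat q_{t-1}$ has squared error at most $C\mathcal E(\bJ)$.

Otherwise the data run out after some round $t\ge0$. In both theorems $G+2\le Cn/n_e$, and summing geometric series gives
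\[
n<2(G+2)\sum_{r\le t+1}N_r\le C\frac n{n_e}\big(\lambda_t^{-1}+\ell\lambda_t^{-1/2}\big).
\]
Thus $\lambda_t\le C\max(1/n_e,\ell^2/n_e^2)=C/n_e$. By \eqref{eq:Phi} and \eqref{eq:risk}, the squared error is at most $C\{\mathcal E(\bJ)+D(\bJ)/n_e\}$.

Outside the event of Lemma \ref{lem:good}, the squared error is at most $Cp^2$. This contributes $C/n^2$ to the risk, and \eqref{eq:oracle} follows.

To obtain \eqref{eq:sobolev}, let $J=\lfloor\min\{n_e^{1/(2s+1)},cB/(K\ell)\}\rfloor\ge1$, with $c$ small. Take $J_k=J$ on the active covariates and $J_k=0$ elsewhere. Then $\mathcal E(\bJ)\le KQ^2J^{-2s}$ and $D(\bJ)\le KJ+2K\ell$, so $\bJ$ is admissible and \eqref{eq:sobolev} follows.

{\sc Memory and time.} Every stored index, counter or rounded sum takes $O(\ell)$ bits. In \eqref{eq:T}, each term of level $i\ge1$ is $0$ or $\ell/w$, so one counter per block records all finished slots. The level $0$ terms are evaluated at the end of the mini-batch. Each covariate has $O(\ell)$ blocks, so screening stores $O(m\ell^4)$ numbers. The other steps store $O(D_*+\ell)$ numbers. The total is at most $B$ bits when the constants in $m$ and $D_*$ are small.

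Each observation requires $O(m\ell^4+D_*)$ operations. The projection at the end of a round requires $O(D_*\ell)$ more, by sorting. Both counts are $O(B)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}
We bound an average risk, so we may fix all randomness of the algorithm. We may also add $z_\tau$ to each response.

The functions $\x\mapsto\beta(Jx^{(k)}-j+1)$ are orthogonal, with squared norm $\|\beta\|_{L_2}^2/J$. Let $\widehat\sigma_{kj}\in\{-1,1\}$ be the sign of the inner product of $\widehat q$ with the corresponding function. Let $\mathrm{err}_a$ be the fraction of indices $j$ with $\widehat\sigma_{k_aj}\ne\sigma_j^a$. By symmetry, $\alpha=\E\,\mathrm{err}_a$ does not depend on $a$. Bessel's inequality gives
\[
\E\|\widehat q-q_\tau\|_{L_2}^2\ge\alpha\|\beta\|_{L_2}^2K\eps^2 .
\]
It remains to prove that $\alpha\ge1/4$.

{\sc Cases (i) and (ii).} Given $k_1,\dots,k_K$, the mutual information between the $KJ$ signs and the final state is at most $B\ln2$. Comparison with the model $q_\tau=0$ shows that it is also at most $nK\eps^2/2$. The signs are independent, so Fano's inequality and concavity of the binary entropy $H_2$ bound it below by $KJ\{\ln2-H_2(\alpha)\}$. Under either condition, $\ln2-H_2(\alpha)\le c_0$. This forces $\alpha\ge1/4$ when $c_0$ is small.

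{\sc Case (iii): a reference distribution.} Put $N=J\ell$. If $n<N$, then $n\eps^2\le c_0$ and case (i) applies. So assume that $n\ge N$.

Condition on $(k_a,\sigma^a)$ for $a\ge2$. The remaining index $k_1$ is uniform on a set $\cK$ of size $p-K+1\ge p/2$, and $\sigma=\sigma^1$ is uniform and independent of it. For $k\in\cK$, split each covariate into a cell and a position within the cell:
\[
X_i^{(k)}=(L_{ik}-1+U_{ik})/J,\qquad L_{ik}\in\{1,\dots,J\},\quad U_{ik}\in[0,1].
\]
Let $e_i=Y_i-\sum_{a\ge2}f_{\sigma^a}(X_i^{(k_a)})$. Let $W$ consist of all the $e_i$, all the $L_{ik}$, and all covariates outside $\cK$. The sample is a fixed function of $(W,U)$.

Write $\Pro_{k\sigma}$ for the law of $(W,U)$ given $k_1=k$ and $\sigma$. Under this law, $e_i=\eps\sigma_{L_{ik}}\beta(U_{ik})+\xi_i$. Since $\beta(U_{ik})$ is symmetric, $e_i$ is independent of the rest of $W$ and has density
\[
\bar\varphi(e)=\int_0^1\varphi(e-\eps\beta(u))\,du,
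\]
where $\varphi$ is the standard normal density. So the law of $W$ does not depend on $(k,\sigma)$. Let $\Pro_0$ give $W$ this law and make $U$ uniform and independent of $W$.

Cut the sample into $T=\lceil n/N\rceil\le2n/N$ consecutive batches $I_1,\dots,I_T$ of size at most $N$. Write $U^{tk}=(U_{ik})_{i\in I_t}$. Then
\[
\frac{d\Pro_{k\sigma}}{d\Pro_0}=\prod_{t=1}^T\Lambda_{tk\sigma}(U^{tk}),\qquad\Lambda_{tk\sigma}(u)=\prod_{i\in I_t}\frac{\varphi(e_i-\eps\sigma_{L_{ik}}\beta(u_i))}{\bar\varphi(e_i)} .
\]
For fixed $W$, each factor in the last product integrates to one in $u_i$.

Let $\widetilde\Lambda_{tk\sigma}$ be $\Lambda_{tk\sigma}$ clipped to $[3/4,5/4]$, and put
\[
\Lambda'_{tk\sigma}=1+\widetilde\Lambda_{tk\sigma}-\int\widetilde\Lambda_{tk\sigma}\,du\ \in[1/2,3/2].
\]
Define a probability measure $\Pro'_{k\sigma}$ by $d\Pro'_{k\sigma}/d\Pro_0=\prod_t\Lambda'_{tk\sigma}$.

\begin{lemma}\label{lem:clip}
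For small $c_0$, the total variation distance between $\Pro_{k\sigma}$ and $\Pro'_{k\sigma}$ is at most $1/8$.
\end{lemma}

\begin{proof}
Given $W$, both laws are products over batches, and $\int|\Lambda-\Lambda'|\le2\int|\Lambda-\widetilde\Lambda|$. The distance is therefore at most $\sum_t\E_0|\Lambda_{tk\sigma}-\widetilde\Lambda_{tk\sigma}|$.

Let $\zeta(u_i)$ be a single factor of $\Lambda$. The range of $\ln\zeta$ has length at most $d=2\eps(|e_i|+1)$. Since $\int\zeta=1$, Jensen's inequality and Hoeffding's lemma give $-d^2/8\le\int\ln\zeta\le0$. A second use of Hoeffding's lemma gives $\int\zeta^{\pm r}\le\exp(r^2d^2/4)$ for $r\ge1$.

The variable $|e_i|$ is stochastically bounded by $|\xi|+1$, so $\E_0\exp\{(|e_i|+1)^2/8\}\le C$. If $r^2\eps^2\le1/8$, Jensen's inequality and independence over $i$ give $\E_0\Lambda^{\pm r}\le\exp(Cr^2N\eps^2)$. Moreover,
\[
|\Lambda-\widetilde\Lambda|\le(4/5)^{r-1}\Lambda^r+(3/4)^r\Lambda^{-r}.
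\]
Take $r=100\ell$. The condition $J\eps^2\ell^2\le c_0$ ensures that $r^2\eps^2\le1/8$ and $CrN\eps^2\le1/10$. Hence $\E_0|\Lambda-\widetilde\Lambda|\le3e^{-r/10}\le3n^{-10}$. Summing over at most $n$ batches proves the lemma.
\end{proof}

{\sc An information inequality for one batch.} For a known $\sigma$, a batch carries information of order $N\eps^2$. The next lemma shows that, on average over $\sigma$, one bit about the batch retains only order $N\eps^2/J=\ell\eps^2$. It is the source of the factor $J$ in (iii). The use of concentration to obtain data processing inequalities goes back to \citet{bobkov1999} and \citet{raginsky2016}. Define
\[
V=\max_{t,k,j}\sum_{i\in I_t:\,L_{ik}=j}e_i^2,\qquad\kappa(W)=4\eps^2V+4N\eps^4 .
\]

\begin{lemma}\label{lem:sdpi}
For every $W,t,k$ and every probability measure $\nu$ on $[0,1]^{I_t}$,
\[
\E_\sigma\Big(\int\Lambda'_{tk\sigma}\,d\nu-1\Big)^2\le2\kappa(W)\,\KL(\nu\|\mathrm{Unif}).
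\]
Moreover, $\E_0\kappa(W)\le C\ell\eps^2$.
\end{lemma}

\begin{proof}
Drop the indices $t,k$. For a function $a$ on $\{-1,1\}^J$ with $\E_\sigma a(\sigma)^2\le1$, put $F(u)=\E_\sigma[a(\sigma)\widetilde\Lambda_\sigma(u)]$. This function is Lipschitz. Let
\[
a_u(\sigma)=a(\sigma)\Lambda_\sigma(u)\,\I\big(3/4<\Lambda_\sigma(u)<5/4\big),
\]
so that $\E_\sigma a_u^2\le2$. For almost every $u$,
\[
\partial_iF(u)=\eps e_i\beta'(u_i)\,\E_\sigma[a_u\sigma_{L_i}]-\eps^2\beta(u_i)\beta'(u_i)\,\E_\sigma a_u .
\]
The functions $\sigma_1,\dots,\sigma_J$ are orthonormal, so $\sum_j(\E_\sigma[a_u\sigma_j])^2\le2$. Grouping the observations by cell gives
\[
\|\nabla F(u)\|^2\le2\eps^2V\sum_j(\E_\sigma[a_u\sigma_j])^2+2N\eps^4(\E_\sigma a_u)^2\le\kappa(W).
\]
Now $\int F\,d\nu-\int F\,du=\E_\sigma[a(\sigma)(\int\Lambda'_\sigma\,d\nu-1)]$. Apply (F2) and take the supremum over $a$ to obtain the first claim.

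For the second claim, independence of $e_i$ and $L_{ik}$ gives $\E_0\exp\{e_i^2\I(L_{ik}=j)/8\}\le1+C/J$. The maximum in $V$ has at most $TpJ\le pn^2$ terms, so $\E_0e^{V/8}\le pn^2e^{CN/J}$. Thus $\E_0V\le C\ell$. Finally, $N\eps^2\le1$.
\end{proof}

{\sc Summing over batches and covariates.} We use the product structure of communication transcripts, as in \citet{braverman2016}. Let $\Pi$ list the states at the end of every batch in every pass. It takes at most $2^{PTB}$ values and determines $\widehat q$.

Fix $W$. The event $\{\Pi=\pi\}$ says that each batch, in each pass, leads from the entry state prescribed by $\pi$ to the prescribed exit state. This event is a product of sets, one for each batch. Therefore
\[
\frac{\Pro'_{k\sigma}(\Pi=\pi\mid W)}{\Pro_0(\Pi=\pi\mid W)}=\prod_{t=1}^TZ_{tk\sigma}(\pi),\qquad Z_{tk\sigma}(\pi)=\E_0[\Lambda'_{tk\sigma}\mid W,\Pi=\pi].
\]
Each $Z_{tk\sigma}(\Pi)$ lies in $[1/2,3/2]$ and has mean one under $\Pro_0(\cdot\mid W)$. On this interval, $-\ln z\le1-z+2(z-1)^2$.

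Let $I_W$ denote mutual information under $\Pro_0(\cdot\mid W)$. Apply Lemma \ref{lem:sdpi} with $\nu$ the conditional law of $U^{tk}$ given $(W,\Pi)$. This gives
\begin{align*}
\E_\sigma\KL\big(\Pro_0(\Pi\in\cdot\mid W)\,\|\,\Pro'_{k\sigma}(\Pi\in\cdot\mid W)\big)
&\le2\sum_t\E_\sigma\E_0\big[(Z_{tk\sigma}(\Pi)-1)^2\mid W\big]\\
&\le4\kappa(W)\sum_tI_W(U^{tk};\Pi).
\end{align*}
The vectors $U^{tk}$ are independent over both $t$ and $k$. Hence
\[
\sum_{t,k}I_W(U^{tk};\Pi)\le I_W(U;\Pi)\le PTB\ln2 .
\]
Averaged over $W$, $\sigma$ and $k\in\cK$, the divergence is therefore at most
\[
\frac{C\ell\eps^2PTB}p\le\frac{CnPB\eps^2}{pJ}\le Cc_0 .
\]

For small $c_0$, Pinsker's inequality and Lemma \ref{lem:clip} show that the laws of $\Pi$ under $\Pro_0$ and $\Pro_{k\sigma}$ have average total variation distance at most $1/4$. The law $\Pro_0$ does not depend on $\sigma$, so under $\Pro_0$ the average of $\mathrm{err}_1$ is $1/2$. Since $0\le\mathrm{err}_1\le1$, we conclude that $\alpha\ge1/4$. \hfill$\Box$

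\subsection{Proof of Theorem \ref{thm:rate} and its corollaries}
For an integer $r\ge s$, Parseval's identity and H\"older's inequality give
\[
\|f_\sigma\|_s\le C\|f_\sigma\|_{L_2}^{1-s/r}\|f_\sigma^{(r)}\|_{L_2}^{s/r}\le C\eps J^s .
\]
The coefficients of $f_\sigma$ have $\ell_1$ norm at most $C\|f_\sigma\|_s$. So the prior \eqref{eq:prior} with $\lceil K/2\rceil$ components is supported on $\cW_K(s,Q)$ whenever
\begin{equation}\label{eq:member}
\eps^2\le c\min(J^{-2s},1/K).
\end{equation}

{\sc Theorem \ref{thm:rate}.} We apply Theorem \ref{thm:lower} three times, with $\lceil K/2\rceil$ components and a small $c$ in \eqref{eq:member}.
\begin{itemize}
\item Take $J=\lceil n^{1/(2s+1)}\rceil$ and equality in \eqref{eq:member}. Then (i) holds.
\item Take $J=\lceil2B/(c_0K)\rceil$ and equality in \eqref{eq:member}. Then (ii) holds.
\item Take $J=\lceil(nPB/p)^{1/(2s+1)}\rceil$ and $\eps^2=c\ell^{-2}\min(J^{-2s},1/K)$. Then (iii) holds, because $J^{1-2s}\le1$.
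\end{itemize}
The largest of the three resulting bounds is at least $c\ell^{-2}\mathcal R$.

For the upper bound, use $n_e$ from Theorem \ref{thm:multi}. If $B<CK\ell^5$, then $\mathcal R\ge c\ell^{-10s}$. If $n_e<\ell^2$, then $\mathcal R\ge c\ell^{-8}$. In these cases, and when $\mathcal R=1$, the zero estimator suffices. In all other cases, apply \eqref{eq:sobolev}.

{\sc Corollary \ref{cor:memory}.} Sufficiency follows from \eqref{eq:sobolev}, since the stated memory gives $n_e\asymp n$. For necessity, take $\eps^2=An^{-2s/(2s+1)}$ with a constant $A$ so large that the conclusion of Theorem \ref{thm:lower} would contradict the assumed risk. Let $J=\lfloor(c/\eps)^{1/s}\rfloor\asymp n^{1/(2s+1)}$. Then \eqref{eq:member} holds for large $n$, and $J\eps^2\ell^2\to0$ because $s>1/2$. Conditions (ii) and (iii) must both fail. Hence $B\gtrsim KJ$ and $PB\gtrsim pJ/(n\eps^2)\asymp p$.

{\sc Corollary \ref{cor:weak}.} For the lower bound, take
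\[
J=1,\qquad K=\big\lceil\min\{\sqrt n/2,\ B/c_0,\ \sqrt{nPB/p}\}\big\rceil,\qquad\eps=c/(K\ell).
\]
Then $K\le(p+1)/2$, the prior is supported on the class, and one of (i)--(iii) holds. So the risk is at least $c/(K\ell^2)$.

For the upper bound, the zero estimator again suffices if $B<C\ell^5$ or $n_e<\ell^2$. Otherwise let $H=\lfloor\min(\sqrt{n_e},cB/\ell^2)\rfloor\ge1$ and $J_k=\lfloor H\|f_k\|_s/Q\rfloor$. Then
\[
D(\bJ)\le3\ell H,\qquad\mathcal E(\bJ)\le\sum_k\frac{\|f_k\|_s^2}{J_k+1}\le\frac{Q^2}H .
\]
Substituting in \eqref{eq:oracle} gives a risk of at most $C(\ell n_e^{-1/2}+\ell^2/B)$, as required. \hfill$\Box$

\end{document}
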